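# Provable Limits of Sign Descent with Weight Decay: One Pinned Logit Under Heavy-Tail Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadav, Xie, Wang and Li showed that sign descent with weight decay fits a Zipf distribution on $d$ tokens to error $O(\log^2 d/T)$ in $T$ steps, both with the usual softmax and with one logit pinned at zero. We prove a matching lower bound. For large $d$ and every $T$ between $\log^2 d$ and $d^{2/5}$, there is a token whose pinning forces error $\Omega(\log^2 d/T)$ from zero initialization. This holds for every weight decay $\lambda=\Omega(1/\log d)$. It covers their schedule and every warm-up-and-decay schedule whose peak $\lambda\eta_t$ is below a small constant. Without the pin, and with $\lambda=1/\log d$, one such schedule has error $e^{-\Omega(T)}$. For their own pinned token and hyperparameters, we find a plateau at loss $d^{-1/2+o(1)}$, followed by a $\log d/T$ phase whose leading constant we determine.

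## 1. Introduction

Heavy-tailed token frequencies are a leading explanation for the advantage of coordinate-wise optimizers over gradient descent (GD) in language modelling [8]. Yadav et al. [14] isolate this effect in the softmax unigram model. They prove an $O(\log^2 d/T)$ rate for sign descent with weight decay, against $O(d/T)$ for normalized GD. They obtain the same rates for the additive logistic parametrization, which pins one logit at zero to make the minimizer unique.

We ask how far the guarantee for sign descent can be improved. Each gradient sign reports whether one token is over- or under-predicted, so one might expect a decaying learning rate to act like bisection on all tokens at once. Without a pin, the convergence can indeed be geometric. Pinning changes neither the representable distributions nor the $\ell_\infty$ smoothness constant, and it at most doubles the norm of the solution. It can nevertheless slow the method exponentially.

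To raise the probability of the pinned token, all other logits must fall together. Weight decay makes each logit oscillate around its target at a rate set by its frequency. Under a heavy tail these rates are spread out, so the logits lose synchrony and their signs almost cancel. Their common shift then moves about as slowly as GD with step size one.

Our results, all for zero initialization and large $d$, are the following.

1. **A matching lower bound.** Let $\lambda=\Omega(1/\log d)$, and let the schedule be gentle in the sense of Definition 2.1. If the token of rank $r\le d^{2/5}$ is pinned, the loss stays at least $1/(20r)$ for $r\log^2 d/100$ steps. This matches the rate in [14] up to an absolute constant. The same bound holds without a pin for a modified target, at the weight decay prescribed in [14].
2. **An exponential gap between the parametrizations.** With $\lambda=1/\log d$ and a gentle schedule, the unpinned Zipf model reaches that accuracy in $O(\log d)$ steps.
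3. **The loss curve in the setting of [14].** With the rarest token pinned and their hyperparameters, the loss stalls until $T\approx\sqrt d$. It then has order $\log d/T$ until $T\approx d$.

## 2. Background and Preliminaries

**Notations.** Logarithms are natural. The target is $p_k=1/(kh_d)$ for $k\in[d]$, where $h_d=\sum_{j\le d}1/j$. We write $q=\operatorname{softmax}(\theta)$ and
$$f(\theta)=\mathrm{KL}(p\,\|\,q).$$
The *pinned model* $f_r$ is the restriction of $f$ to $\theta_r=0$. The additive logistic model of [14, Appendix C] is $f_d$. A token is *free* if it is not pinned. Both objectives have minimum zero and partial derivatives $q_k-p_k$ in the free coordinates.

**Sign descent with weight decay.** Starting from $\theta(0)=0$, each free logit follows
$$\theta_k(t+1)=(1-\gamma_t)\theta_k(t)-\eta_t s_k(t),\qquad s_k(t)=\operatorname{sign}(q_k(t)-p_k),\tag{1}$$
where $\gamma_t=\lambda\eta_t\in[0,1]$. We break ties by $\operatorname{sign}(0)=1$. We put $R=1/\lambda$, so that $\eta_t=R\gamma_t$ and $|\theta_k(t)|\le R$.

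The function $f_r$ is convex and 1-smooth in $\ell_\infty$. Its minimizer $\theta_k=\log(r/k)$ has norm at most $\log d$. The bound of Xie and Li [13], restated as Theorem 2.1 of [14], therefore gives the following.

**Theorem 2.1 ([13, 14]).** *For $\lambda=1/\log d$, $\gamma_t=2/(t+2)$, every $r$ and every $T\ge1$,*
$$f_r(\theta(T))\le \frac{8\log^2 d}{T+2}.$$

Our lower bound applies to the following schedules, which may be tuned with full knowledge of $p$, $r$ and $T$.

**Definition 2.1.** A schedule $\gamma_0,\dots,\gamma_{T-1}$ is *$\kappa$-gentle* if there is $0\le t_0<T$ such that
$$\gamma_{t_0}+\sum_{t_0<t<T}|\gamma_t-\gamma_{t-1}|\le\kappa,$$
and either $t_0=0$ or $\prod_{t_0\le t<T}(1-\gamma_t)\le\kappa$.

Any schedule that rises and then falls, however abruptly, is $\kappa$-gentle if its peak is at most $\kappa/2$. This includes constant schedules and cosine, linear, step and geometric decay, with or without warm-up. The schedule $a/(t+a)$ is $\kappa$-gentle once $T$ exceeds a constant depending on $a$ and $\kappa$. The schedules of [14] are the cases $a=1$ and $a=2$.

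## 3. Softmax Unigram Model with a Pinned Logit

We first separate the common shift of the free logits from their relative positions. Let $\tilde p$ be $p$ conditioned on the free tokens, let $H$ be its entropy, and let $\mathbb E$ denote the average over $k\sim\tilde p$. Define
$$c_k=-\log\tilde p_k-H,\qquad x_k=\theta_k+c_k,\qquad z=\log\mathbb E e^{x_k}=\log\sum_{k\text{ free}}e^{\theta_k}-H.$$
Then $\mathbb Ec_k=0$, and the free tokens have the correct proportions exactly when all $x_k$ are equal. In the pinned model, $q_r=1/(1+e^{z+H})$, and
$$s_k=1\iff x_k\ge z+\tau(z),\qquad \tau(z)=\log(1-p_r)+\log(1+e^{-z-H})=\log\frac{1-p_r}{1-q_r}.\tag{2}$$
The same sign rule holds in the unpinned model with $\tau=0$.

Finally, put $y_k(t)=x_k(t)-\gamma_{t-1}c_k$, with $\gamma_{-1}=0$. The update (1) becomes
$$y_k(t+1)=(1-\gamma_t)x_k(t)-\eta_ts_k(t).\tag{3}$$
Let $A_t$ and $B_t$ be the minimum and maximum of $y_k(t)$ over the free tokens. Our main lemma says that, at most times, $z_t$ is almost a full step or more away from both.

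**Lemma 3.1.** *For $\rho>1/2$ and $\epsilon\in(0,1)$, there are an integer $W\ge4$, a number $0<\kappa_0\le\min\{\epsilon/8,1/(2W)\}$ and $d_0$ with the following property. Let $d\ge d_0$ and $\frac12\log d\le R\le\rho\log d$.*

*Call the times $u,\dots,u+W-1$ a* steady block *if the maximum $\gamma$ of $\gamma_{u-1},\dots,\gamma_{u+W-1}$ lies in $(0,\kappa_0]$ and their minimum is at least $(1-\kappa_0)\gamma$. Put $\eta=R\gamma$. On every steady block there are $\xi_t\ge0$ with $\sum_t\xi_t\le\epsilon W/2$ and*
$$A_t+(1-\xi_t)\eta\ \le\ z_t\ \le\ B_t-(1-\xi_t)\eta+2\eta^2 .$$
*This holds in both models, and for arbitrary signs $s_k(t)\in\{\pm1\}$ in (1).*

By (2), a logit steps down only from above $z+\tau(z)$, and $\tau\ge-2p_r$. By the lemma, it lands at most about $2p_r$ below the previous minimum, regardless of the size of the step. This gives a speed limit for the pinned token.

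**Theorem 3.1.** *For $\rho\ge1$ and $\delta\in(0,1/2)$ there are $\kappa>0$ and $d_0$ such that the following holds. For $d\ge d_0$, $\lambda\ge1/(\rho\log d)$, every pinned rank $r$ and every $\kappa$-gentle schedule of length $T$,*
$$q_r(T)\le d^{-1/2+\delta}\,e^{2p_rT}.$$

Choosing $r$ to suit the horizon shows that Theorem 2.1 is sharp in both $d$ and $T$.

**Corollary 3.1.** *For $\rho\ge1$ there are $\kappa>0$ and $d_0$ such that, for $d\ge d_0$, $\lambda\ge1/(\rho\log d)$ and every $\kappa$-gentle schedule,*
$$f_r(\theta(T))\ge\frac1{20r}\qquad\text{whenever } r\le d^{2/5}\text{ and }T\le\frac{r\log^2 d}{100}.$$
*In particular, if $\log^2 d\le T\le d^{2/5}$ and $r=\lceil100T/\log^2 d\rceil$, then*
$$f_r(\theta(T))\ge\frac{\log^2 d}{2020\,T}.$$

The constraint $|\theta_k|\le R$ can also act as a pin. Let $p^{(r)}$ be obtained from $p$ by splitting every token other than $r$ into $d$ equally likely copies. For $r<d$, the smallest $\ell_\infty$ norm of a minimizer is $\log d-\frac12\log r$, and [14] prescribes its reciprocal as the weight decay. The next result covers that value.

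**Corollary 3.2.** *For $\lambda\ge1/\log d$, the bounds of Corollary 3.1 with $\rho=1$ also hold for the objective $\mathrm{KL}(p^{(r)}\|\operatorname{softmax}(\theta))$ with all logits trained.*

For the unpinned Zipf model, the same lemma yields a much faster rate.

**Theorem 3.2.** *Fix $\rho>1/2$ and let $\lambda=1/(\rho\log d)$. There are $\kappa',C,d_0>0$ such that the following holds for $d\ge d_0$. Suppose that, on an interval $T_0\le t<T$, the learning rates lie in $(0,\kappa']$, consecutive ones differ by a factor at most $e^{\kappa'}$, and $\sum_t\gamma_t\ge C$. Then*
$$f(\theta(T))\le C\eta_{T-1}^2.$$

Once $T$ exceeds a constant multiple of $\log d$, the schedule $a/(t+a)$ therefore gives error $O(\log^2 d/T^2)$. Holding $\eta_t=\kappa'$ for $T/2$ steps and then multiplying it by $e^{-\kappa'}$ at each step gives error $e^{-\Omega(T)}$. The latter schedule is gentle for large $d$. With $\lambda=1/\log d$ and $r=\lfloor d^{2/5}\rfloor$, an accuracy that takes $O(\log d)$ steps on $f$ thus takes $\Omega(d^{2/5}\log^2 d)$ steps on $f_r$ under every gentle schedule.

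We now return to the instance of [14, Appendix C], where $r=d$, $\rho=1$ and $a\in\{1,2\}$.

**Theorem 3.3.** *Fix $\rho\ge1$, $a>0$ and $\sigma>0$. Run (1) on $f_d$ with $\lambda=1/(\rho\log d)$ and $\gamma_t=a/(t+a)$. Let $d\to\infty$ with $T=d^{\sigma+o(1)}$.*

1. *If $\sigma<1/2$, then $q_d(T)=d^{-1/2+o(1)}$ and*
$$f_d(\theta(T))=d^{-1/2+o(1)}+O(\log^2 d/T^2),$$
*where the last term is nonnegative.*
2. *If $1/2<\sigma<1$, then*
$$f_d(\theta(T))=(1+o(1))\,a\Big(\sigma-\frac12\Big)\frac{\log d}{T}.$$
3. *If $\sigma>1$, then*
$$f_d(\theta(T))\ge(1-o(1))\,\frac{a^2\,d\log^3 d}{8T^2},$$
*with asymptotic equality when $\rho>1$.*

For $1/4\le\sigma<1/2$ the loss is $d^{-1/2+o(1)}$, roughly the reciprocal of the perplexity of $p$. For $1/2<\sigma<1$, the sign descent bound in Corollary C.1 of [14] can be improved by exactly one factor of $\log d$. For $\sigma>1$, the pin multiplies the loss by $\Omega(d\log d)$.

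## 4. Challenges in Extending the Lower Bound

Theorem 3.1 uses weight decay twice: to desynchronize the logits, and to forget the small errors in Lemma 3.1. It does not cover $\lambda=0$ or $\lambda=o(1/\log d)$. It also excludes schedules of large total variation, which might resynchronize the logits. We do not know whether these restrictions are necessary.

The proof requires that a logit step down only while its token is over-predicted. Momentum breaks this property, so we make no claim about Adam. The results are also asymptotic. The error terms decay only as powers of $1/\log d$, so they give no numerical guarantee at practical vocabulary sizes.

## 5. Related Works

The closest work is [14], whose extended version adds a lower bound for GD and stochastic upper bounds. Scaling laws for GD and sign descent on Zipfian bigram models are due to Kunstner and Bach [7] for the square loss and to Benhaim et al. [2] for cross-entropy. Kar [6] studies a bias against rare tokens caused by minibatch sampling, whereas our gradients are exact. Balles et al. [1] relate the performance of sign descent to the axis alignment of the Hessian. To our knowledge, no earlier lower bound matches the rate of [14] on a unigram model or separates its two parametrizations.

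Guzmán and Nemirovski [4] show that $1/T$ is optimal up to a logarithm for high-dimensional $\ell_\infty$-smooth convex minimization, using functions built against the algorithm. Their result does not determine the rate on a given softmax model. Iteration (1) is the Frank–Wolfe method on a cube [5, 13], for which open-loop steps can give $O(1/T^2)$ rates under growth conditions [12]. Theorem 3.3 shows how late that regime can begin. Vaswani et al. [10] analyze normalized steepest descent under gradient domination.

Our proof borrows three classical ideas. A one-bit feedback loop with constant input acts as a circle rotation, as in Gray's analysis of sigma-delta modulation [3]. Equidistribution can be proved through exponential sums [11]. A rapid oscillation makes a relay respond linearly, which is the principle of dither [15]. Here the optimizer generates the dither itself.

## 6. Conclusion and Future Works

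For gentle schedules, weight decay $\Omega(1/\log d)$ and $\log^2 d\le T\le d^{2/5}$, the $O(\log^2 d/T)$ rate cannot be improved uniformly over the choice of pinned token. Two parametrizations whose complexities in the sense of [14] agree within a factor of four can thus have exponentially different iteration counts. Besides the cases in Section 4, the exact rate on the unpinned Zipf model at the boundary value $\lambda=2/\log d$ is not settled here.

## Appendix A. Proofs for the Lower Bound

Throughout the appendices, $L=\log d$ is large. We have $\tilde p_k=1/(kh)$ with $|h-L|\le1$, and $\sum_{k\le d}(\log k)/k=L^2/2+O(1)$. Hence, uniformly in the pinned rank,
$$H=\frac L2+O(\log L),\qquad c_k=\log k-\frac L2+O(1),\qquad D:=\max_k|c_k|=\frac L2+O(1).$$
The $c_k$ lie in an interval of length $L$, and $D\le L$. When $R\ge L/2$, it follows that $D\le2R$ and $|y_k(t)|\le3R$. Comparing harmonic sums with integrals gives, for every interval $I$,
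$$\tilde p\{k:c_k\in I\}\le\frac{2(|I|+1)}L.\tag{4}$$
We also use Hoeffding's lemma [9]: if $X$ lies in an interval of length $l$, then $\log\mathbb Ee^X\le\mathbb EX+l^2/8$.

### A.1. Proof of Lemma 3.1

**Step 1: A test function.** Fix a real trigonometric polynomial $P(v)=\sum_n\hat P_ne^{i\pi nv}$ with $P(v)\le v$ on $[0,2]$ and $\hat P_0\ge1-\epsilon/12$. To obtain one, take a continuous 2-periodic minorant of $v\bmod2$ with mean close to one, approximate it uniformly, and subtract a small constant. By periodicity, $P\le2$ everywhere and $P(v)\le\min\{v,2\}$ for $v\ge0$.

**Step 2: Averaging over rotations.** We claim that, for $W$ and $d$ large and all reals $\phi_k,\mu_j$,
$$\frac1W\sum_{j=0}^{W-1}\Big|\mathbb EP(\phi_k\pm jc_k/R+\mu_j)-\hat P_0\Big|\le\frac\epsilon{12}.\tag{5}$$
Fix $n\ne0$. Let $\omega_{kl}$ be the distance from $n(c_k-c_l)/(2R)$ to the nearest integer. Expanding the square and summing the geometric series gives
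$$\frac1W\sum_j\Big|\mathbb Ee^{i\pi n(\phi_k\pm jc_k/R+\mu_j)}\Big|^2\le\sum_{k,l}\tilde p_k\tilde p_l\min\Big\{1,\frac1{2W\omega_{kl}}\Big\}.$$
For fixed $l$, the condition $\omega_{kl}\le W^{-1/2}$ confines $c_k$ to at most $|n|L/(2R)+2\le3|n|$ intervals, each of length $4RW^{-1/2}/|n|$. By (4), their total mass is at most $24\rho W^{-1/2}+6|n|/L$. The right side is therefore at most $(24\rho+1)W^{-1/2}+6|n|/L$. Cauchy–Schwarz and summation over the finitely many modes of $P$ prove (5).

Fix this $W$. Choose $\kappa_0\le\min\{\epsilon/8,1/(2W)\}$ with $14W^2\kappa_0\|P'\|_\infty\le\epsilon/12$.

**Step 3: The logits near an extreme rotate.** On a steady block,
$$y_k(t+1)-y_k(t)=-\gamma_t\theta_k(t)-\eta_ts_k(t)-(\gamma_t-\gamma_{t-1})c_k.\tag{6}$$
This increment has absolute value at most $3\eta$, so $A_t$ and $B_t$ also move by at most $3\eta$ per step. It differs from $-\gamma\theta_k(t)-\eta s_k(t)$ by at most $4\kappa_0\eta$.

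Put $v_k(t)=(y_k(t)-A_t)/\eta\ge0$. Suppose that $v_k\le2$ at some time in the block. Then, throughout the block,
$$|x_k(t)-A_u|\le(6W+4)\eta\le10W\eta.$$
Since $\theta_k=x_k-c_k$ and $s_k$ is odd, (6) shows that $v_k(t+1)-v_k(t)$ equals
$$\frac{c_k}R+\Big(1-\frac{A_u}R-\frac{A_{t+1}-A_t}\eta\Big)\pmod 2$$
up to an error of $4\kappa_0+10W\gamma\le14W\kappa_0$. The bracket does not depend on $k$. Let $\mu_j$ be its sum over the first $j$ steps of the block. Then
$$\min\{v_k(u+j),2\}\ge P(v_k(u+j))\ge P\big(v_k(u)+jc_k/R+\mu_j\big)-\frac\epsilon{12}.$$
If instead $v_k>2$ throughout the block, the inequality between the outer expressions still holds, because $P\le2$.

By (5), the numbers $\xi_t^-=(1-\mathbb E\min\{v_k(t),2\})_+$ sum to at most $\epsilon W/4$. The same argument applies to $v_k^+=(B_t-y_k)/\eta$, using the other sign in (5), and gives numbers $\xi_t^+$. Set $\xi_t=\xi_t^-+\xi_t^+$.

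**Step 4: Conclusion.** Jensen's inequality gives
$$z_t\ge\mathbb Ex_k(t)=\mathbb Ey_k(t)\ge A_t+(1-\xi_t)\eta.$$
For the other side,
$$x_k(t)\le B_t-\eta\min\{v_k^+(t),2\}+\gamma_{t-1}c_k.$$
The right side has mean at most $B_t-(1-\xi_t)\eta$ and lies in an interval of length $2\eta+\gamma L\le4\eta$. Hoeffding's lemma gives the upper bound. ∎

### A.2. Proof of Theorem 3.1

Write $m_t=z_t+\tau(z_t)$ for the threshold in (2). Splitting (3) according to the sign gives
$$\begin{aligned}
A_{t+1}&\ge\min\{(1-\gamma_t)A_t+\eta_t-\gamma_{t-1}D,\ \ (1-\gamma_t)m_t-\eta_t\},\\
B_{t+1}&\le\max\{(1-\gamma_t)B_t-\eta_t+\gamma_{t-1}D,\ \ (1-\gamma_t)m_t+\eta_t\}.
\end{aligned}\tag{7}$$
Put $\nu=1-D/R$ and $\zeta_t=\xi_t+2\kappa_0$. On a steady block,
$$\eta_t-\gamma_{t-1}D\ge(\nu-\kappa_0)\eta,\qquad\sum_t\zeta_t\le\epsilon W.\tag{8}$$

Take $\epsilon=\delta/(14\rho)$, take $W$ and $\kappa_0$ from Lemma 3.1, and let $\kappa=\epsilon\kappa_0/(6W)$. We will show that
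$$z_T\ge-\frac{\delta L}2-2p_rT.\tag{9}$$
This suffices because $q_r\le e^{-z-H}$. The only property of the threshold that we use is $m_t\ge z_t-2p_r$.

Let $U_t=R\big(1-\prod_{j<t}(1-\gamma_j)\big)$. Induction gives $|\theta_k(t)|\le U_t$, so
$$U_t\le L/2\quad\Longrightarrow\quad z_t\ge\log(d-1)-L/2-H\ge-O(\log L).\tag{10}$$
We may thus assume $U_T>L/2$. Then $R>L/2$, and $\nu\ge-\epsilon$ for large $d$. Put $\Gamma_t=\prod_{t\le j<T}(1-\gamma_j)$, and let $t_0$ be as in Definition 2.1. Note that $\gamma_t\le\kappa$ for $t\ge t_0$.

**Step 1: There is $t_1\in(t_0,T]$ with $\Gamma_{t_1}A_{t_1}\ge-2\epsilon R$.** If $t_0>0$, take $t_1=t_0+1$. Then $\Gamma_{t_1}\le2\kappa$ and $A_{t_1}\ge-3R$, which is enough.

If $t_0=0$, let $t_1$ be the first time with $U_t>L/2$. By (10), $m_t\ge-\epsilon R$ for $t<t_1$. Consider a free token $k$.

- If $s_k(t)=-1$ for all $t<t_1$, then $\theta_k(t_1)=U_{t_1}$. Hence $x_k(t_1)\ge L/2-D\ge-\epsilon R$.
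- Otherwise, at the last time $t<t_1$ with $s_k(t)=1$, we have $x_k(t)\ge-\epsilon R$. That step lowers $x_k$ by at most $2\kappa R$. The later steps before $t_1$ do not lower it, since $\theta_k\le R$.

Thus $A_{t_1}\ge-\epsilon R-2\kappa R-\kappa D\ge-2\epsilon R$.

**Step 2: Propagation.** Cut $[t_1,T)$ into blocks of length $W$ and one shorter remainder. We show that
$$A_{t+1}\ge(1-\gamma_t)A_t-2p_r-E_t,\qquad\text{with}\qquad\sum_t\Gamma_{t+1}E_t\le5\epsilon R.\tag{11}$$

On a steady block, (7), (8) and Lemma 3.1 allow $E_t=(\zeta_t+\epsilon)\eta$. These errors sum to at most $2\epsilon W\eta$. If $\Gamma$ is the largest $\Gamma_{t+1}$ on the block, then
$$\sum_{t\in\text{block}}\Gamma_{t+1}\eta_t\ge(1-\kappa_0)^W\,W\eta\,\Gamma\ge\tfrac12W\eta\,\Gamma.$$
Moreover, $\sum_t\Gamma_{t+1}\eta_t=R\sum_t(\Gamma_{t+1}-\Gamma_t)\le R$ over all times. The steady blocks therefore contribute at most $4\epsilon R$ in total.

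On any other block, (3) allows $E_t=3R\max\{\gamma_{t-1},\gamma_t\}$. A full block that is not steady, with maximum $\gamma$, has variation $\sum_t|\gamma_t-\gamma_{t-1}|\ge\kappa_0\gamma$. These variations sum to at most $\kappa$, so such blocks contribute at most $3RW\kappa/\kappa_0$. The remainder contributes at most $3RW\kappa$. The two amounts total at most $\epsilon R$, which proves (11).

Unrolling (11) from $t_1$ gives $z_T\ge A_T\ge-7\epsilon R-2p_rT$. Since $R\le\rho L$, this implies (9). ∎

### A.3. Proof of Corollaries 3.1 and 3.2

The KL divergence is the sum of the nonnegative terms $p_k\log(p_k/q_k)-p_k+q_k$. It is therefore at least $p_r(\log(p_r/q_r)-1)$.

Apply Theorem 3.1 with $\delta=0.02$. We have $\log r\le0.4L$ and $2p_rT\le0.02L$. For large $d$, the loss is thus at least
$$\frac{0.06L-\log h_d-1}{rh_d}\ge\frac1{20r}.$$
The choice $r=\lceil100T/L^2\rceil$ satisfies $r\le101T/L^2\le d^{2/5}$. This proves Corollary 3.1.

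For Corollary 3.2, all copies of a token $k\ne r$ share one logit $\theta_k$. Define $x$, $y$ and $z$ from one copy of each, as in the model pinned at $r$. A copy has sign $+1$ exactly when
$$x_k\ge m:=\log(1-p_r)+\log\big(e^z+e^{\theta_r-H}/d\big).$$
Since $m\ge z-2p_r$, the proof of (9) applies. Also $\theta_r\le R\le L$, so
$$q_r\le \frac{e^{\theta_r}}{d\,e^{z+H}}\le e^{-z-H}.$$
The preceding calculation finishes the proof. ∎

## Appendix B. Proofs for the Loss Curves

In this appendix $\nu>0$, the interval $[T_1,T)$ is a union of consecutive steady blocks, and $\eta$ refers to the block containing $t$.

The function $\tau$ is nonincreasing, and $z\mapsto z+\tau(z)$ is nondecreasing and 1-Lipschitz. Substituting Lemma 3.1 and (8) into (7) therefore gives
$$A_{t+1}\ge(1-\gamma_t)A_t+\min\{\nu\eta,\ (1-\gamma_t)\tau(A_t+\eta)\}-\zeta_t\eta,\tag{12}$$
$$B_{t+1}\le(1-\gamma_t)B_t+\tau(B_t-\eta)_++\zeta_t\eta+2\eta^2.\tag{13}$$

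**Lemma B.1.** *Suppose that $X_{t+1}\le\max\{4\eta,\ X_t-(3\epsilon-\zeta_t)\eta\}$ on $[T_1,T)$, and that $X_{T_1}\le\epsilon\sum_{T_1\le t<T}\eta_t$. Then $X_T\le4W\eta_{T-1}$.*

**Proof.** Let $\eta^{(i)}$ be the value of $\eta$ on block $i$. Iterating over that block and using (8),
$$X_{\rm end}\le\max\{2W\eta^{(i)},\ X_{\rm start}-2\epsilon W\eta^{(i)}\}.$$
The steadiness conditions of adjacent blocks share one step, so $\eta^{(i-1)}\le(1+2\kappa_0)\eta^{(i)}$. Put $Y_0=X_{T_1}$ and $Y_i=X_{\rm end}-2W\eta^{(i)}$. Since $4\kappa_0\le\epsilon$,
$$Y_i\le\max\{0,\ Y_{i-1}-\epsilon W\eta^{(i)}\}.$$
The last $Y_i$ is therefore nonpositive. On the last block, $\eta^{(i)}\le2\eta_{T-1}$. ∎

**Lemma B.2.** *Suppose that $2\eta\le\epsilon$ and $|\tau(z_t)|\le(\nu-4\epsilon)\eta$ on $[T_1,T)$, and that $\sum_{T_1\le t<T}\gamma_t\ge6/\epsilon$. Then*
$$0\le z_T-\mathbb Ex_k(T)\le3W^2\eta_{T-1}^2.$$

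**Proof.** Let $S_t=B_t-A_t\le6R$, and subtract the two bounds in (7). There are three cases.

- If both extrema are attained by their second entries, then $S_{t+1}\le2\eta$.
- If both are attained by their first entries, then $S_{t+1}\le S_t-2(\nu-\kappa_0)\eta$.
- Otherwise, $S_{t+1}\le(1-\gamma_t)\max\{m_t-A_t,\ B_t-m_t\}+\eta-(\nu-\kappa_0)\eta$. By Lemma 3.1, this maximum is at most $S_t-(1-\xi_t)\eta+2\eta^2+|\tau(z_t)|$.

In every case,
$$S_{t+1}\le\max\{2\eta,\ S_t-\nu\eta+|\tau(z_t)|+\zeta_t\eta+2\eta^2\}.$$
Lemma B.1 gives $S_T\le4W\eta_{T-1}$. The $x_k(T)$ therefore lie in an interval of length $S_T+\gamma_{T-1}L\le(4W+2)\eta_{T-1}$. Apply Jensen's inequality and Hoeffding's lemma. ∎

### B.1. Proof of Theorem 3.2

Here $\tau=0$, $f=z-\mathbb Ex_k$, and $\nu\to1-1/(2\rho)>0$. Choose $\epsilon$ with $5\epsilon<1-1/(2\rho)$, and let $\kappa'=\min\{\epsilon/2,\kappa_0/W\}$.

Choose $T_1\in(T_0,T_0+W]$ so that $W$ divides $T-T_1$. All blocks of $[T_1,T)$ are steady, and the discarded steps contribute at most one to $\sum_t\gamma_t$. Lemma B.2 proves the theorem with $C=\max\{3W^2,\ 1+6/\epsilon\}$. ∎

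### B.2. Proof of Theorem 3.3

In each application below, we fix $\epsilon$ first and then let $d\to\infty$. Choose $T_1\in[T/L,\ T/L+W)$ so that $W$ divides $T-T_1$. For large $d$ all blocks are steady. Uniformly on $[T_1,T]$,
$$\gamma_t=d^{-\sigma+o(1)},\qquad\eta=(1+o(1))\eta_t\to0,\qquad\text{and}\qquad\sum_{T_1\le t<T}\gamma_t\to\infty.$$
Also $\nu\eta=(\rho-\frac12+o(1))\gamma_tL$.

**Step 1: Barriers.** Let $w_t$ satisfy $|w_t|\le L$ and $|w_{t+1}-w_t|=o(\eta_t)$. If the condition on the left holds throughout $[T_1,T)$, then
$$\gamma_tw_t-\tau(w_t-\eta)_+\ge4\epsilon\eta\quad\Longrightarrow\quad z_T\le w_T+O(\eta_T),\tag{14}$$
$$\min\{\nu\eta,(1-\gamma_t)\tau(w_t+\eta)\}-\gamma_tw_t\ge4\epsilon\eta\quad\Longrightarrow\quad z_T\ge w_T-O(\eta_T).\tag{15}$$
The implied constants depend on $W$.

For (14), put $X_t=B_t-w_t\le4R$. If $X_t\ge0$, then (13) and the monotonicity of $\tau$ give $X_{t+1}\le X_t-(3\epsilon-\zeta_t)\eta$. If $X_t<0$, then (6) gives $X_{t+1}\le4\eta$. Now use Lemma B.1 and $z_T\le B_T+\gamma_{T-1}D$. The proof of (15) is the same, with $X_t=w_t-A_t$, inequality (12), and $z_T\ge A_T$.

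**Step 2: The case $\sigma<1/2$.** Fix $b\in(0,1/4)$, and take $\epsilon$ small in terms of $b$.

For $w_t=bL$, we have $\tau(w_t-\eta)_+\le d^{-1/2-b+o(1)}=o(\eta)$, so (14) applies. For $w_t=-bL$, we have $\tau(w_t+\eta)\ge0$, so (15) applies. Since $b$ is arbitrary, $z_T=o(L)$. Hence
$$q_d(T)=d^{-1/2+o(1)},\qquad|\tau(z_T)|=o(\eta_T).\tag{16}$$

**Step 3: The case $\sigma>1/2$.** Put $\beta=\min\{\sigma,1\}-\frac12$. For fixed $b>0$, define $w_t$ by
$$\frac1{1+e^{w_t+H}}=p_d+b\gamma_tL.$$
Then $w_t=(\beta+o(1))L$ and $|w_{t+1}-w_t|=O(1/t)=o(\eta_t)$. Within distance one of $w_t$, we have $|\tau'(z)|=1/(1+e^{z+H})=o(1)$. Therefore
$$\tau(w_t+O(\eta_t))=(b+o(1))\gamma_tL.$$

For small enough $\epsilon$, (14) applies if $b<\beta$. Likewise, (15) applies if $b>\beta$ and $\beta<\rho-\frac12$. Letting $b$ tend to $\beta$ gives
$$\tau(z_T)\ge(\beta-o(1))\gamma_TL,\quad\text{with asymptotic equality if }\sigma<1\text{ or }\rho>1.\tag{17}$$
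Since $q_d-p_d=(1-p_d)(1-e^{-\tau(z)})$, the same statement holds for $q_d(T)-p_d$.

**Step 4: The loss.** The chain rule for the KL divergence gives
$$f_d=\mathrm{kl}(p_d,q_d)+(1-p_d)(z-\mathbb Ex_k),$$
where $\mathrm{kl}$ is the divergence between two Bernoulli distributions. The second term is nonnegative.

Statements (16) and (17) hold for every sequence of horizons $d^{\sigma+o(1)}$, so they hold uniformly over horizons in $[T/L,T]$. Except when $\sigma>1$ and $\rho=1$, they give $|\tau(z_t)|\le(\nu-4\epsilon)\eta$ on that interval for some fixed $\epsilon>0$. Lemma B.2 then bounds the second term by $O(L^2/T^2)$.

In parts 1 and 2 of the theorem, $q_d\to0$ and $q_d/p_d\to\infty$. Hence $\mathrm{kl}(p_d,q_d)=(1+o(1))q_d$, and (16) and (17) give the claims.

In part 3, $aL/(2T)=o(p_d)$. At $q_d=p_d+(1+o(1))aL/(2T)$, we therefore have
$$\mathrm{kl}(p_d,q_d)=(1+o(1))\frac{(q_d-p_d)^2}{2p_d}=(1+o(1))\frac{a^2dL^3}{8T^2}.$$
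This proves the equality for $\rho>1$. Since $\mathrm{kl}(p_d,\cdot)$ increases to the right of $p_d$, the one-sided bound in (17) gives the inequality for $\rho=1$. ∎
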